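\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark*}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Os}{\mathcal{O}^\ast}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Unf}{\mathrm{Unf}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dm}{\Delta_{\min}}

\title{Fair Combinatorial Multi-Objective Bandits:\\ The Exact Trade-off Between Regret and Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the computational cost of \emph{fairness} in combinatorial bandits with $D$ objectives, where a fair learner must select the Pareto optimal actions about equally often. We consider recommending $K$ out of $N$ items and routing in an acyclic network. A fair learner with total running time $T^\beta$, $\beta\ge1$, can achieve Pareto regret
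\[
T^{\max\{1/2,\;1-\beta/(D-1)\}},
\]
up to factors polynomial in $N$, $\log T$ and the inverse fairness tolerance. Under the randomized Strong Exponential Time Hypothesis, this exponent is optimal for every $D\ge2$ and every $\beta$. Hence, in near-linear time, fairness is compatible with $\sqrt T$ regret exactly when there are at most three objectives, whereas without fairness $\sqrt T$ is achievable for every $D$. We also find the optimal dependence on the minimum gap, obtain $\sqrt T$ regret in near-linear time for two-objective multi-user communication, and prove unconditionally that efficient fair learning is impossible on general matroids.
\end{abstract}

\section{Introduction}

A multi-armed bandit (MAB) learner repeatedly chooses among arms whose reward distributions it does not know \citep{lai}. In combinatorial bandits it chooses a set of arms, called an action, from an exponentially large family \citep{gai}. The aim there is to make both the regret and the running time polynomial in the number of arms. In multi-objective bandits the rewards are vectors, and a whole Pareto front takes the place of the best arm \citep{drugan}. The aim there is to stay close to the front and to treat its members fairly.

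\citet{oner} joined these models in the \emph{combinatorial multi-objective MAB} (COMO-MAB), motivated by multi-user communication, recommender systems and network routing. Their algorithm, COMO-UCB, draws each action uniformly from an estimate of the front. Its regret bound is polynomial in the number of arms $N$, logarithmic in the horizon $T$, and of order $\Dm^{-2}$ in the minimum gap. The number of objectives $D$ appears explicitly only inside a logarithm. However, the estimated front is defined through comparisons between all actions, and no efficient way to sample it is given.

The difficulty comes entirely from fairness. A learner that optimizes the first objective and ignores the others is efficient and has small Pareto regret. The question left by COMO-UCB is therefore whether one can have small regret, fairness and efficient computation together.

We answer this question exactly for recommendation and acyclic routing. Up to polynomial factors, and assuming the randomized Strong Exponential Time Hypothesis (SETH), a fair learner with running time $T^\beta$ can guarantee regret $T^\rho\Dm^{-\gamma}$ if and only if
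\begin{equation}\label{eq:law}
\frac{1+\gamma}{1-\rho}\;\ge\;\max\Big\{2,\ \frac{D-1}{\beta}\Big\}.
\end{equation}
The case $\beta=1$ is the usual notion of efficiency, with $\poly(N,\log T)$ work per time step. It gives the following optimal rates.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & no fairness, any $D$ & fair, $D=2,3$ & fair, $D=4$ & fair, $D\ge5$\\
\midrule
gap-free & $T^{1/2}$ & $T^{1/2}$ & $T^{2/3}$ & $T^{(D-2)/(D-1)}$\\
gap-dependent & $\Dm^{-1}$ & $\Dm^{-1}$ & $\Dm^{-2}$ & $\Dm^{-(D-2)}$\\
\bottomrule
\end{tabular}
\end{center}
In particular, an efficient fair learner can match the regret bound of COMO-UCB, up to polynomial factors, if and only if $D\le4$.

The main technical step is in the lower bound. Fairness forces the learner to find a particular optimal action only when there are few optimal actions. The usual encodings of hard problems as item selection have exponentially many. We construct instances with polynomially many optimal actions, one of which solves a given Subset Sum instance, and we lose only a polynomial factor in numerical precision. The matching algorithm combines elimination with a sampler that is exactly uniform on a thin neighborhood of the front.

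\section{Related Work}

Pareto regret and fair selection from the front go back to \citet{drugan}, and were carried over to generalized linear models by \citet{lu}. Pareto regret alone is controlled by the regret in a single objective \citep{xuklabjan,guan}. The single-objective algorithm analyzed by \citet{kveton} therefore gives the first column of the table. \citet{xu} recently proved matching statistical bounds for balanced sampling of the front. That work treats an explicit list of arms, so the computational question studied here does not arise. We know of no earlier trade-off between running time and regret for fair multi-objective learning.

Our algorithm uses phased elimination \citep{evendar}, which \citet{auer16} applied to Pareto fronts. Rounding followed by dynamic programming or determinants is the classical way to approximate a front offline \citep{warburton,py}. Our sampler stores rounded counts as monotone step functions, an idea from approximate counting for knapsacks and paths \citep{gopalan,mihalak}.

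The lower bound starts from the Subset Sum bound of \citet{abboud}. See \citet{dkm} for other fine-grained bounds on multidimensional knapsack problems. The closest earlier construction is that of \citet{bokler}, who hide a knapsack instance in a two-objective network by adding two bypass paths that dominate all non-solutions. Our guard items play the role of these paths. The extra difficulty in item selection is that any added item can be combined with all the others. \citet{roglin} discusses the related question of computing knapsack fronts in time polynomial in their size, and \citet{nikoleit} show that adding items can shrink such a front by a superpolynomial factor. The matroids in Section~\ref{sec:matroid} are of the type used by \citet{dks}.

\section{Problem Description}

We use the model of \citet{oner} with binary actions. The number of objectives $D\ge2$ is fixed, and the horizon $T\ge3$ is known. Arm $i\in[N]$ has a reward vector in $[-1,1]^D$ with mean $\mu_i$, and rewards are i.i.d.\ over time. Negative values allow costs such as delay. An action $a\in\A$ is a set of at most $L\le N$ arms, and $\mu_a=\sum_{i\in a}\mu_i$. At time step $t$ the learner selects an action $a(t)$ and observes the reward vector of each of its arms.

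A vector \emph{weakly dominates} another if it is at least as large in every coordinate. It \emph{super-dominates} the other if it is strictly larger in every coordinate. We write $\one$ for the all-ones vector.

\begin{defn}[Front, regret and unfairness]
The super Pareto front (SPF) $\Os$ is the set of actions whose mean is not super-dominated by the mean of any action. The gap of action $a$ is
\[
\Delta_a=\max_{b\in\A}\ \min_{j\in[D]}\big(\mu_b^{(j)}-\mu_a^{(j)}\big).
\]
Let $\Dm$ be the smallest positive gap, or $1$ if there is none, and let $T_a$ be the number of selections of $a$. Then
\[
\Reg(T)=\sum_{t=1}^T\Delta_{a(t)},\qquad
\Unf(T)=\max_{a,b\in\Os}\big|\E[T_a]-\E[T_b]\big|.
\]
\end{defn}

Note that $0\le\Delta_a\le2L$, and that $\Delta_a=0$ exactly when $a\in\Os$. The maximum defining $\Delta_a$ is attained in $\Os$, since every action is weakly dominated by a member of $\Os$.

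We study three families of action sets, with arbitrary reward distributions.
\begin{itemize}
\item \emph{Recommendation.} The actions are the $K$-element subsets of $[N]$.
\item \emph{Routing.} The arms are the edges of a directed acyclic multigraph, and the actions are its source--sink paths.
\item \emph{Multi-user communication.} The arms are user--channel--rate triples. An action has one arm for each user and uses each channel at most once.
\end{itemize}
Running time is measured on a randomized random-access machine with logarithmic word size, and each observed reward fits in a word.

\begin{defn}[Fair scheme]
Let $\rho\in[0,1)$, $\gamma\ge0$ and $\beta\ge1$ be rational. A $(\rho,\gamma,\beta)$-scheme for a family is a learner that receives the description of $\A$, the horizon $T$ and a tolerance $\eta\in\{1,\frac12,\frac13,\dots\}$, and has the following property. For some constant $c$, with $\Pi=(2N\ln T/\eta)^c$, on every instance its expected total running time is at most $\Pi T^\beta$ and
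\[
\E[\Reg(T)]\le\Pi\,T^\rho\Dm^{-\gamma},\qquad \Unf(T)\le\eta T+\Pi .
\]
\end{defn}

This fairness requirement is deliberately weak, which strengthens the lower bound. For example, it is implied by $\Unf(T)\le\poly(N,\log T)\,T^u$ for any fixed $u<1$. For recommendation and routing, our algorithm meets the much stronger requirement stated in Theorem~\ref{thm:upper}.

By SETH we mean the following hypothesis: for every $\epsilon>0$ there is a $k$ such that $k$-SAT on $n$ variables has no bounded-error randomized algorithm with running time $O((2-\epsilon)^n)$. Our main result is the following.

\begin{thm}\label{thm:main}
For recommendation and for routing, a $(\rho,\gamma,\beta)$-scheme exists if \eqref{eq:law} holds. Under SETH, none exists if \eqref{eq:law} fails.
\end{thm}

\section{The Combinatorial Multi-Objective Fair Elimination Algorithm}

In this section we describe \emph{COMO Fair Elimination} (COMO-FE). Let $E$ be a set of arms that contains an action, and let $v_i\in\{-q,\dots,q\}^D$ for $i\in E$. Write $v(a)=\sum_{i\in a}v_i$. For actions $a\subseteq E$, define
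\[
\Gamma(a)=\max_{b\in\A,\ b\subseteq E}\ \min_{j\in[D]}\big(v^{(j)}(b)-v^{(j)}(a)\big),
\qquad
S(E,v)=\{a\in\A: a\subseteq E,\ \Gamma(a)\le2L\}.
\]
The set $S(E,v)$ is an estimate of the SPF with a safety margin. It can be exponentially large, so the learner accesses it through the following object.

\begin{defn}[Plan]
A plan for $S=S(E,v)$ consists of two parts.
\begin{itemize}
\item[(i)] For each arm that occurs in $S$, a \emph{witness}, that is, an action of $S$ containing the arm.
\item[(ii)] A sampler for the uniform distribution on a set $S'\subseteq S$, where $S'=S$ or $|S'|\ge1/\eta$. Its expected running time is $\poly(N,\log(qT/\eta))$.
\end{itemize}
The plan is \emph{complete} if $S'=S$. A family has \emph{planning exponent} $d$ if a plan can be computed in time $\poly(N,\log(qT/\eta))\,q^d/\eta$, with error probability at most $1/(2T^2)$.
\end{defn}

Plans are constructed in Section~\ref{sec:app}. Algorithm~\ref{alg} doubles its precision $q$ in each phase. The parameter $\lambda$ sets the lengths of the phases, so a larger $\lambda$ leaves more time to compute the next plan. If an erroneous plan fails to supply an action, a fixed action is used.

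\begin{algorithm}[h]
\caption{COMO-FE}\label{alg}
\begin{algorithmic}
\STATE Input: $T$, $\eta$, and $\lambda\ge2$. Set $\Lambda=\lceil\ln(4NDT^2)\rceil$.
\STATE Compute a plan for $S_0=S([N],0)=\A$, using $q_0=1$.
\FOR{$m=1,2,\dots$, until $T$ time steps have passed}
\STATE Set $q_m=2^m$, $n_m=8\Lambda q_m^2$ and $\ell_m=\lceil 8N\Lambda q_m^\lambda/\eta\rceil$.
\STATE Let $E_m$ be the set of arms that occur in $S_{m-1}$.
\STATE // EXPLORATION
\FOR{$i\in E_m$}
\STATE Select the witness of $i$ for $n_m$ steps, and let $\hat\mu_i$ be the mean of these $n_m$ rewards of $i$.
\STATE Let $v_i$ be $q_m\hat\mu_i$ rounded to the nearest integer vector.
\ENDFOR
\STATE // FAIR SELECTION
\STATE For $\ell_m$ steps, select an action using the sampler of the plan for $S_{m-1}$.
\STATE Compute a plan for $S_m=S(E_m,v)$, spreading the work evenly over these $\ell_m$ steps.
\ENDFOR
\end{algorithmic}
\end{algorithm}

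\section{Regret Analysis}

\begin{thm}\label{thm:upper}
Suppose that the family has planning exponent $d$. For a constant $C$ depending only on $\lambda$, COMO-FE satisfies
\begin{align*}
\E[\Reg(T)]&\le C\min\Big\{L\Big(\frac{N\Lambda}{\eta}\Big)^{1/\lambda}T^{1-1/\lambda},\ \ \frac{N\Lambda L^\lambda}{\eta\,\Dm^{\lambda-1}}\Big\},\\
\Unf(T)&\le7\eta T+32N\Lambda+1 .
\end{align*}
After the initial plan, each step takes expected time $\poly(N,\log(T/\eta))\,T^{\max\{0,\,d/\lambda-1\}}$.

If the plans are complete, then with probability at least $1-1/T$, all but $6\eta T+32N\Lambda$ of the actions are drawn exactly uniformly from sets that contain $\Os$.
\end{thm}

\begin{proof}
Condition on the history before phase $m$. By Hoeffding's inequality, a given coordinate of $\hat\mu_i$ has error greater than $1/(2q_m)$ with probability at most $2e^{-n_m/(8q_m^2)}=2e^{-\Lambda}$. There are at most $T$ phases and at most $T$ plans are used. Hence, with probability at least $1-1/T$, all these plans are correct and every computed $v_i$ satisfies $\|v_i-q_m\mu_i\|_\infty\le1$. Call this event $\mathcal E$.

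We claim that on $\mathcal E$,
\begin{equation}\label{eq:sandwich}
\Os\subseteq S_m\subseteq\{a:\Delta_a\le4L/q_m\}.
\end{equation}
This is clear for $m=0$. If it holds for $m-1$, then every action of $\Os$ is contained in $E_m$. The maximum defining $\Delta_a$ can therefore be restricted to $b\subseteq E_m$. Since $\|v(b)-q_m\mu_b\|_\infty\le L$ for these $b$, we get $|\Gamma(a)-q_m\Delta_a|\le2L$ for every action $a\subseteq E_m$. Both inclusions follow.

\emph{Regret.} Phase $m$ lasts at most $2\ell_m$ steps. On $\mathcal E$ its actions lie in $S_{m-1}$, so their gaps are at most $8L/q_m$. For $\theta>0$, the phases with $8L/q_m\ge\theta$ contribute at most
\[
\sum_{m:\,q_m\le8L/\theta}\frac{16L\ell_m}{q_m}\le C'\,\frac{N\Lambda L^\lambda}{\eta\,\theta^{\lambda-1}},
\]
where $C'$ depends only on $\lambda$. The other phases contribute at most $\theta T$, and they contribute nothing if $\theta=\Dm$. The choices $\theta=L(N\Lambda/(\eta T))^{1/\lambda}$ and $\theta=\Dm$ give the two bounds. The complement of $\mathcal E$ adds at most $2L$, which is absorbed in $C$.

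\emph{Fairness.} Let $m$ be the last phase that starts. If $m=1$, there are at most $32N\Lambda$ exploration steps. Otherwise their number is at most
\[
\sum_{k\le m}Nn_k\le\tfrac{16}{3}Nn_{m-1}\le\tfrac{16}{3}\eta\,\ell_{m-1}\le6\eta T .
\]
Consider any other step, on $\mathcal E$. By \eqref{eq:sandwich}, two actions of $\Os$ have the same conditional selection probability if the plan is complete. Otherwise both probabilities are at most $\eta$. Summing over the steps and taking expectations gives the bound on $\Unf(T)$, where the complement of $\mathcal E$ adds at most $1$. The last claim of the theorem also follows.

\emph{Running time.} In phase $m$, planning costs $\poly(N,\log(q_mT/\eta))\,q_m^{d-\lambda}$ per step. If phase $m\ge2$ starts, then $q_{m-1}^\lambda\le\ell_{m-1}\le T$. Thus $q_m\le2T^{1/\lambda}$ in every phase that starts.
\end{proof}

\section{Lower Bound}

\begin{thm}\label{thm:lower}
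Assume SETH. If recommendation, routing or multi-user communication has a $(\rho,\gamma,\beta)$-scheme, then \eqref{eq:law} holds. This remains true if rewards are restricted to $\{0,1\}^D$.
\end{thm}

Throughout this section, $\lambda=(1+\gamma)/(1-\rho)$. We use the following result. Its proof is a deterministic reduction from $k$-SAT, so it applies to randomized algorithms under our form of SETH.

\begin{lemma}[\citealp{abboud}]\label{lem:seth}
Under SETH, for every $\epsilon>0$ there is a $\delta>0$ such that Subset Sum with $n$ positive integers and target $\tau$ cannot be solved in time $O(\tau^{1-\epsilon}2^{\delta n})$.
\end{lemma}

\subsection{A Fair Learner Finds Every Action of a Small Front}

\begin{lemma}\label{lem:find}
Fix a $(\rho,\gamma,\beta)$-scheme and integers $N,P,Z\ge2$, and set $\eta=1/(8P)$. There is a horizon $T\le\poly(N,P,\log Z)\,Z^\lambda$ with the following property. On every instance with $N$ arms, $|\Os|\le P$ and $\Dm\ge1/Z$, each action of $\Os$ is selected at least once with probability at least $1/(4P)$.
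\end{lemma}

\begin{proof}
Let $T\ge4$ be the least power of two with $\Pi T^\rho Z^{1+\gamma}\le T/2$ and $\Pi\le T/(8P)$. It has the stated size. The expected number of selections outside $\Os$ is at most $Z\,\E[\Reg(T)]\le T/2$. Hence some $b\in\Os$ has $\E[T_b]\ge T/(2P)$. Since $\Unf(T)\le T/(4P)$, every $a\in\Os$ has $\E[T_a]\ge T/(4P)$. Finally, $\E[T_a]\le T\Pr(T_a\ge1)$.
\end{proof}

\subsection{A Knapsack with One Exceptional Weight}

Consider items $e$ with integer weights $w_e$ and profits $p_e$ of either sign. For a set $X$ of items, $w(X)$ and $p(X)$ denote the sums. Call $X$ \emph{efficient} if no set of the same weight has larger profit. We build a knapsack whose efficient sets can make $n$ free binary choices at one weight, but only $O(n)$ combinations of these choices at all other weights.

\begin{lemma}\label{lem:knap}
For $n\ge2$ one can construct, in time $\poly(n)$, an integer $w_0$ and a list of items whose weights and profits are at most $\poly(n)$ in absolute value. The list includes $D$ \emph{guards} and $n$ pairs of \emph{core} items, and it has the following properties.
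\begin{itemize}
\item[(a)] The core parts of all efficient sets of weight different from $w_0$ form a family of at most $6n+2$ sets.
\item[(b)] An efficient set of weight $w_0$ either consists of core items only, or contains no core item and exactly one guard.
\item[(c)] Every set consisting of one item from each core pair has weight $w_0$. Every set of core items of weight $w_0$ is efficient. Every guard belongs to an efficient set of weight $w_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $M=n(n+1)$, $W=M+n$, $\sigma=3M$ and $w_0=\sum_{i=1}^n(M+i)$.

\emph{Core.} Both items of pair $i\in[n]$ have weight $M+i$ and profit $-2(n+1-i)$. Thus every set of core items has weight in $[0,2w_0]$ and profit at most $0$, and the full core has profit $-2M$. Suppose that a set of core items takes $x_i$ items from pair $i$. Let $s_0=\sum_i(x_i-1)$ and $s_1=\sum_i i(x_i-1)$. Its weight is $w_0+Ms_0+s_1$, and its profit is $-M-2(n+1)s_0+2s_1$. Since $|s_1|\le M/2$, weight $w_0$ forces $s_0=s_1=0$. Therefore
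\begin{equation}\label{eq:core}
\text{every set of core items of weight $w_0$ has profit $-M$.}
\end{equation}

\emph{Racks.} A rack with parameters $(R,\Phi)$ has columns $r=0,\dots,W$. Column $r$ contains $H$ items of weight $R+r$, and its $h$th item has profit
\[
\varphi(h)=\Phi-\max\{0,h-D\}.
\]
Here $H$ is the least integer with $H\ge D$ and $\varphi(H)<-\sigma(|R|+W)$. We use two racks.

The \emph{left rack} has parameters $(-2w_0-W,\ \sigma w_0)$. Its items have weight at most $-2w_0$ and profit at most $\sigma w_0$, and some item attains both bounds.

Define the \emph{score} of an item by $g_e=p_e-\sigma w_e$. Let $X_-$ be the set of left-rack items with positive score, and let $G$ be their total score. Put
\[
R_+=2w_0-w(X_-),\qquad g_*=-(G+M+\sigma w_0)<0 .
\]
The \emph{right rack} has parameters $(R_+,\ \sigma R_++g_*)$. The guards are the first $D$ items of its column $0$. They have score $g_*$, and all other items of this rack have smaller score.

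\emph{Trims.} There are $R_++W$ trim items of weight $+1$ and equally many of weight $-1$. Each has profit $-\sigma$. Since $R_+\ge2w_0$, the weight of any single rack item can be made from trims.

All parameters above are polynomially bounded in $n$. We verify the properties in three steps.

A \emph{raise} replaces an item of pair $i$ by an unused item of pair $i+1$. It adds $1$ to the weight and $2$ to the profit. A \emph{lowering} is the reverse move. Call a set \emph{mixed} if it admits both a raise and a lowering. If no raise is possible, then $x_i\ge1$ implies $x_{i+1}=2$, which leaves $3n+1$ possible core parts. The same count holds if no lowering is possible. So sets that are not mixed have at most $6n+2$ core parts.

\emph{Step 1: a mixed efficient set $X$ contains only core items.}
If $X$ contains a trim, remove it and restore the weight by a raise or a lowering. This gains at least $\sigma-2>0$. Hence $X$ has no trims.

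Fix a rack, and let $h_r$ be the number of items of $X$ in its column $r$. A \emph{transfer} from $r$ to $r'$ removes the least profitable used item of column $r$ and adds the most profitable unused item of column $r'$. It changes the profit by at least $\varphi(h_{r'}+1)-\varphi(h_r)$. So it is possible without loss if $h_{r'}<h_r$, and it is possible with loss at most $1$ if $0<h_r=h_{r'}<H$.

Let $k\in[1,W]$ be the weight of some core item of $X$. Each of the following moves preserves the total weight and gains at least $2$ on the core:
\begin{itemize}
\item a transfer from $r$ to $r-1$, together with a raise;
\item a transfer from $r$ to $r+k$, together with the removal of that core item.
\end{itemize}
Since $X$ is efficient, $h_{r-1}\ge h_r$ for $1\le r\le W$, and $h_{r+k}\ge h_r$ for $0\le r\le W-k$. Thus $h$ is constant on each interval $[r,r+k]$, and hence on $[0,W]$. The first move then shows that its value is $0$ or $H$.

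If the value is $H$, replace an item of profit $\varphi(H)$ by trims of the same total weight. The trims cost at most $\sigma(|R|+W)<-\varphi(H)$, so the profit increases. Hence $X$ uses no item of either rack.

\emph{Step 2: every weight $k\in[0,2w_0]\setminus\{w_0\}$ is attained with positive profit.}
For $k<w_0$, take the full core, a left-rack item of weight $-2w_0$ and profit $\sigma w_0$, and $k$ trims of weight $+1$. The profit is $-2M+\sigma(w_0-k)>0$.

For $k\ge w_0$, take $X_-$, any one guard, and $2w_0-k$ trims of weight $-1$. The weight is $k$. These trims have score $0$, so the profit is
\begin{equation}\label{eq:guard}
G+g_*+\sigma k=-M+\sigma(k-w_0),
\end{equation}
which is positive for $k>w_0$.

Consequently, a set of core items can be efficient only at weight $w_0$. By Step 1, efficient sets of other weights are not mixed. This proves (a).

\emph{Step 3: the weight $w_0$.}
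Let $w(X)=w_0$. There are three cases.
\begin{itemize}
\item Suppose that $X$ meets the right rack. Core items have negative score, trims have nonpositive score, and the left rack contributes at most $G$. Thus $p(X)\le G+g_*+\sigma w_0=-M$. Equality requires that $X$ has no core item and exactly one right-rack item, which is a guard.
\item Suppose that $X$ avoids the right rack and has $j\ge1$ left-rack items. Let its core part have weight $k$ and profit $p_c$. At least $(2j+1)w_0-k$ trims are needed, so
\[
p(X)\le p_c+j\sigma w_0-\sigma\big((2j+1)w_0-k\big)\le p_c-\sigma(2w_0-k)\le-2M .
\]
The last inequality uses $p_c=-2M$ when $k=2w_0$, and $p_c\le0$ otherwise.
\item Suppose that $X$ avoids both racks. If it has a trim, then $p(X)\le-\sigma<-M$. Otherwise $p(X)=-M$ by \eqref{eq:core}.
\end{itemize}
So the largest profit at weight $w_0$ is $-M$, and (b) holds. Property (c) follows from the definition of $w_0$, from \eqref{eq:core}, and from \eqref{eq:guard} with $k=w_0$.
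\end{proof}

\subsection{Hiding a Subset Sum in a Small Front}

Let $y_1,\dots,y_n,y\in\mathbb Z^D$ be vectors whose coordinates sum to zero and are at most $Y\ge1$ in absolute value. A \emph{solution} is a set $I\subseteq[n]$ with $\sum_{i\in I}y_i=y$.

\begin{lemma}\label{lem:hide}
For each of the three families, a randomized algorithm with running time $\poly(n,\log Y)$ constructs an instance with $\poly(n)$ arms, $n$ of which are marked with the labels $1,\dots,n$. The means lie in $[0,1]^D$ and are multiples of $1/Z$, where $Z\le\poly(n)\,Y$ is a power of two. For a fixed polynomial $P=P(n)$, the following hold with probability at least $1/2$.
\begin{itemize}
\item[(i)] $|\Os|\le P$.
\item[(ii)] If a solution exists, then the marked arms of some action in $\Os$ form a solution.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Vectors.} Take the items of Lemma~\ref{lem:knap} and mark one item of each core pair. Give each item a \emph{tag} $u_e\in\mathbb Z^D$. The marked item of pair $i$ has tag $2y_i$. The tag of guard $j$ equals $2y^{(j)}-1$ in coordinate $j$ and $2nY+1$ in all other coordinates. All other tags are zero. Define
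\[
A_1=1+\sum_e\|u_e\|_\infty,\qquad A_2=A_1\Big(1+\sum_e|p_e|\Big),
\]
\[
V_e=A_2w_e\,(1,-1,0,\dots,0)+A_1p_e\one+u_e .
\]
We compare sets of items through $V(X)=\sum_{e\in X}V_e$. By the choice of $A_2$, if two sets have different weights, neither weakly dominates the other. By the choice of $A_1$, if they have equal weights and different profits, the more profitable one super-dominates the other. If both weights and profits agree, the comparison is decided by the tags.

Call $X$ \emph{good} if it consists of core items, has weight $w_0$, and its marked items form a solution. All good sets have the same vector. By Lemma~\ref{lem:knap}(c), a good set exists whenever a solution exists. We need two facts.

First, the sets that are not super-dominated have at most $P=\poly(n)$ distinct vectors. Indeed, such a set $X$ is efficient, so its vector is determined by its weight, its core part and its guards. There are $\poly(n)$ weights and $2^D$ sets of guards. By Lemma~\ref{lem:knap}(a,b), it remains to consider sets of core items of weight $w_0$. Suppose that such a set is not good. Then its total tag $u(X)$ differs from $2y$. Both vectors have even entries that sum to zero, so $u^{(j)}(X)\le2y^{(j)}-2$ for some $j$. Every coordinate of $u(X)$ is at most $2nY$. Hence an efficient set of weight $w_0$ containing guard $j$ super-dominates $X$. So this case adds only the vector of the good sets.

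Second, every set $X$ that weakly dominates a good set is good. Indeed, $X$ must be efficient of weight $w_0$, with $u(X)\ge2y$ in every coordinate. By Lemma~\ref{lem:knap}(b) and the choice of the guard tags, it consists of core items. Its tag therefore sums to zero, and so it equals $2y$.

\emph{Action sets.} Let $n'$ be the number of items. For each item $e$ create an arm with vector $V_e$ and a null arm with vector $0$.
\begin{itemize}
\item For recommendation, use these $2n'$ arms and $K=n'$.
\item For routing, use a chain of $n'$ pairs of parallel edges, one pair for each item.
\item For multi-user communication, use one rate, one user for each item, and two channels for each user, which carry its two arms. All other user--channel pairs are \emph{extra} arms.
\end{itemize}
In each case, the actions without extra arms have exactly $n'$ arms, and their sets of items range over all subsets. Consider only these actions for now.

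\emph{Ties.} Let $J=4n'P$. Draw independent uniform $\xi_i\in[J]$ for the $2n'$ arms, and put
\[
V'_i=(n'J+1)V_i+\xi_i\one .
\]
Super-domination under $V$ implies super-domination under $V'$, which in turn implies weak domination under $V$.

The isolation lemma \citep{mvv} states that, for any nonempty family of subsets of a $k$-element set with independent uniform weights in $[J]$, the member of maximum weight is unique with probability at least $1-k/J$. Apply it, for each of the at most $P$ vectors in the first fact, to the actions having that vector. With probability at least $1/2$, each of these classes has a unique $\xi$-maximal action. All other actions are super-dominated under $V'$, which gives (i). By the second fact, the $\xi$-maximal good action is not super-dominated under $V'$, which gives (ii).

\emph{Means.} Let $Z$ be the least power of two with $Z\ge4\max_i\|V'_i\|_\infty$, and set $\mu_i=\frac12\one+V'_i/Z$. This preserves all comparisons, since the actions have equal size. Give the extra arms mean $0$. An action with extra arms is super-dominated by the action in which all users of extra arms move to their own channels. So the extra arms do not change $\Os$.
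\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Each family contains the two-armed bandit with all $D$ reward coordinates equal. There, every learner has regret $\Omega(\sqrt T)$ on some Bernoulli instance with gap $\Theta(T^{-1/2})$ \citep[proof of Theorem~5.1]{auer02}. Hence $\rho+\gamma/2\ge1/2$, which is the same as $\lambda\ge2$.

Now put $d=D-1$ and suppose that $\beta\lambda<d$. Take a Subset Sum instance with target $\tau$ and $n\ge2$ positive integers, each at most $\tau$. Let $q=\lceil(\tau+1)^{1/d}\rceil$, and write each integer as a vector of $d$ digits in base $q$. A subset has sum $\tau$ exactly when its digit vectors add up to some
\[
z\in\{0,\dots,nq-1\}^d\quad\text{with}\quad\sum_{j=1}^dz_jq^{j-1}=\tau .
\]
There are at most $n^d$ such $z$, and they are easy to list, since $z_1,\dots,z_{j-1}$ determine $z_j$ modulo $q$. Append to $z$ and to each digit vector a last coordinate that makes its sum zero. This gives an input for Lemma~\ref{lem:hide} with $Y=Dnq$.

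For each $z$, repeat the following $16P$ times. Construct the instance of Lemma~\ref{lem:hide}. Its gaps are multiples of $1/Z$, so $\Dm\ge1/Z$. Simulate the scheme on it with Bernoulli rewards and the parameters of Lemma~\ref{lem:find}. Accept if the marked arms of a selected action give a subset with sum $\tau$.

This procedure never accepts an unsolvable instance. For a solvable instance and a suitable $z$, each repetition accepts with probability at least $1/(8P)$. So the procedure accepts with probability at least $1-e^{-2}$. Its expected running time is
\[
\poly(n,\log\tau)\,q^{\beta\lambda}=\poly(n,\log\tau)\,\tau^{\beta\lambda/d}.
\]
Stopping it after ten times this bound leaves a success probability above $2/3$. Since $\beta\lambda/d<1$, this contradicts Lemma~\ref{lem:seth}. \qed

\begin{remark*}
The simulation knows the means, so the condition $\beta\lambda\ge D-1$ is necessary even for a learner that is told them. The first term in \eqref{eq:law} is thus statistical and the second is purely computational.
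\end{remark*}

\section{Applications}\label{sec:app}

\subsection{Recommender System and Network Routing}

A table indexed by all reward vectors would have order $q^D$ entries. To match the lower bound we must remove one dimension while keeping the sampler exactly uniform.

\begin{lemma}\label{lem:dag}
Recommendation and routing have planning exponent $D-1$, with complete plans.
\end{lemma}

\begin{proof}
In both families the actions correspond bijectively to the source--sink paths of an acyclic graph with $\nu=\poly(N)$ nodes, in which each edge carries at most one arm. For recommendation, use nodes $(i,k)$ with source $(0,0)$ and sink $(N,K)$. The edge $(i-1,k)\to(i,k+1)$ carries arm $i$, and the edge $(i-1,k)\to(i,k)$ carries none.

Delete the edges whose arms are outside $E$, and then all nodes that lie on no source--sink path. Write the vector of an edge or path as $v=(z,s)$, where $z\in\mathbb Z^{D-1}$ and $s\in\mathbb Z$. Edges without an arm have vector $0$. The $z$-values of paths lie in a grid with $(2Lq+1)^{D-1}$ points.

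\emph{Membership.} Let $f(x,z)$ be the largest $s$-value of a path from the source to node $x$ with $z$-value $z$, where $\max\emptyset=-\infty$. Define
\[
\psi(z)=\max\{f(\mathrm{sink},z'):\ z'_j>z_j+2L\text{ for all }j\}-2L .
\]
Dynamic programming gives $f$, and running maxima along each coordinate give $\psi$, both in time $\poly(N,\log q)\,q^{D-1}$. By the definition of $\Gamma$, a path with vector $(z,s)$ belongs to $S=S(E,v)$ exactly when $s\ge\psi(z)$.

\emph{Counting.} For $f(x,z)>-\infty$ and $s\in\mathbb Z$, let $F(x,z,s)$ be the number of paths from $x$ to the sink whose vector $(z',s')$ satisfies $s+s'\ge\psi(z+z')$. Then $F\le2^N$ and $F(\mathrm{source},0,0)=|S|$.

Let $\mathrm{up}(\cdot)$ round a nonnegative integer up to the nearest integer with at most $1+\lceil\log_2\nu\rceil$ significant binary digits. This map is monotone and increases its argument by a factor of at most $1+1/\nu$. Put $\tilde F=F$ at the sink, and elsewhere
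\[
\tilde F(x,z,s)=\mathrm{up}\Big(\sum_{e=(x,x')}\tilde F(x',z+z_e,s+s_e)\Big).
\]
By induction, $F\le\tilde F\le(1+1/\nu)^\nu F\le3F$. Moreover, $\tilde F(x,z,\cdot)$ is nondecreasing and takes $O(\nu N)$ values. We store it by its breakpoints, which are found by merging the shifted breakpoints of the successors of $x$. The whole table takes time $\poly(N,\log q)\,q^{D-1}$.

\emph{Sampling.} Start in state $(\mathrm{source},0,0)$. In state $(x,z,s)$, follow the edge $e=(x,x')$ to state $(x',z+z_e,s+s_e)$ with probability
\[
\tilde F(x',z+z_e,s+s_e)\,/\,\tilde F(x,z,s),
\]
and restart with the remaining probability. The probabilities along a path telescope. So one attempt returns each action of $S$ with probability exactly $1/\tilde F(\mathrm{source},0,0)$, and it returns no other action. The output is uniform on $S$, and the expected number of attempts is at most $3$.

\emph{Witnesses.} By monotonicity in $s$, an edge $e=(x,x')$ lies on a path of $S$ exactly when some $z$ has $f(x,z)>-\infty$ and $\tilde F(x',z+z_e,f(x,z)+s_e)>0$. In that case we recover such a path by tracing $f$ back to the source and following positive entries of $\tilde F$ to the sink.
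\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity is Theorem~\ref{thm:lower}. Suppose that \eqref{eq:law} holds. Run COMO-FE with $\lambda=(1+\gamma)/(1-\rho)\ge2$ and tolerance $\eta/7$. Theorem~\ref{thm:upper} and Lemma~\ref{lem:dag} give the required fairness. They also give the required running time, because $(D-1)/\lambda\le\beta$.

For the regret, put $\alpha=\rho\lambda/(\lambda-1)\in[0,1]$. Then $(1-\alpha)(\lambda-1)=\gamma$, and so
\[
\min\big\{T^{1-1/\lambda},\ \Dm^{1-\lambda}\big\}\le T^{\alpha(1-1/\lambda)}\,\Dm^{-(1-\alpha)(\lambda-1)}=T^\rho\Dm^{-\gamma}. \qedhere
\]
\end{proof}

\subsection{Multi-User Communication}

\begin{corollary}\label{cor:match}
Multi-user communication has a $(\rho,\gamma,\beta)$-scheme if $(1+\gamma)/(1-\rho)\ge\max\{2,D/\beta\}$. In particular, for two objectives such as throughput and reliability, COMO-FE with $\lambda=2$ uses expected time $\poly(N,\log(T/\eta))$ per step after the initial plan, and has expected regret
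\[
O\Big(\min\Big\{L\sqrt{NT\Lambda/\eta},\ \ \frac{NL^2\Lambda}{\eta\,\Dm}\Big\}\Big).
\]
\end{corollary}

\begin{proof}
By the preceding argument, it suffices to show that the planning exponent is $D$. We use the determinant method for exact matching \citep{mvv}. There are $L$ users and $Q\ge L$ channels. Encode the vector of an arm as
\[
\langle v\rangle=\sum_{j=1}^D\big(v^{(j)}+q\big)(2Lq+1)^{j-1}.
\]
The sum of the codes in an action $a$ determines $v(a)$.

For $E'\subseteq E$, form a $Q\times Q$ matrix. Its entry for user $i$ and channel $j$ is $\sum_{k:(i,j,k)\in E'}\xi_{ijk}\,x^{\langle v_{ijk}\rangle}$, where the $\xi_{ijk}$ are indeterminates. The other $Q-L$ rows consist of further indeterminates. The coefficient of $x^c$ in the determinant is a nonzero polynomial exactly when some action contained in $E'$ has total code $c$.

Substitute random integers with $O(\log(NqT/\eta))$ bits for the indeterminates other than $x$. By the Schwartz--Zippel lemma and a union bound, the probability that a nonzero coefficient vanishes in any of the computations below is at most $1/(2T^2)$. A division-free determinant algorithm \citep{berkowitz} with fast polynomial multiplication now lists all vectors attained within $E'$, in time $\poly(N,\log(qT/\eta))\,q^D$.

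Taking $E'=E$ and computing running maxima on the grid, we find which vectors belong to actions of $S(E,v)$. To test whether a partial assignment extends to an action of $S(E,v)$, delete the other arms of the assigned users and compute one more determinant. Backtracking with $\poly(N)/\eta$ such tests finds all witnesses and lists $\min\{|S(E,v)|,1/\eta\}$ distinct actions of $S(E,v)$. The sampler is uniform on this list.
\end{proof}

The conditions of Corollary~\ref{cor:match} and Theorem~\ref{thm:lower} agree when $D\le2\beta$. For larger $D$ they differ by one objective.

\subsection{Matroid Constraints}\label{sec:matroid}

With one objective, efficient linear optimization over $\A$ suffices for efficient learning \citep{kveton}. For fair learning it does not, even when the greedy algorithm solves the optimization problem. The following consequence of Lemma~\ref{lem:find} needs no complexity assumption.

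\begin{corollary}
Let $D=2$, and let the actions be the bases of a matroid given by an independence oracle. There is no $(\rho,\gamma,\beta)$-scheme for any $\rho<1$, $\gamma$ and $\beta$.
\end{corollary}

\begin{proof}
Let $N=2r$ with $r\ge2$. Let $\mathcal H$ be a largest family of $r$-subsets of $[N]$ that have the same sum of elements, so that $|\mathcal H|\ge\binom{2r}{r}/(r^2+1)$. No two members of $\mathcal H$ differ by a single exchange. Hence, for every $\mathcal H'\subseteq\mathcal H$, the $r$-sets outside $\mathcal H'$ are the bases of a sparse paving matroid, in which all smaller sets are independent. Let $\mathcal M_0$ correspond to $\mathcal H'=\mathcal H$. For $b\in\mathcal H$, let $\mathcal M_b$ correspond to $\mathcal H'=\mathcal H\setminus\{b\}$. The oracles of $\mathcal M_0$ and $\mathcal M_b$ differ only on $b$.

Use Bernoulli rewards with means
\[
\mu_i=\tfrac12\one+\big((8r^3+1)\,i\,(1,-1)+i^2\one\big)/Z,
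\]
where $Z=O(r^4)$ is a sufficiently large power of two. Then $\Dm\ge1/Z$. Bases with different sums are incomparable, so $b\in\Os$ in $\mathcal M_b$.

Among bases with the same sum, a larger sum of squares super-dominates. Replacing elements $i<j$ by $i-1$ and $j+1$, when these are available, keeps the sum and increases the sum of squares. So every member of $\Os$ other than $b$ consists of an initial segment of $[N]$, a final segment, and at most one more element. Thus $|\Os|\le P=O(r^2)$.

By Lemma~\ref{lem:find}, with $T$ and $1/\eta$ polynomial in $r$, a scheme selects $b$ on $\mathcal M_b$ with probability at least $1/(4P)$. Its runs on $\mathcal M_b$ and $\mathcal M_0$ can be coupled to agree until $b$ is queried or selected. Summing over $b$, its expected number of queries and selections on $\mathcal M_0$ is at least $|\mathcal H|/(4P)$. This is exponential in $r$, which contradicts the bound on its running time.
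\end{proof}

\section{Conclusion}

We determined, under SETH, the regret that a fair learner can achieve with a given amount of computation in recommendation and acyclic routing. In near-linear time, fairness leaves the regret exponents unchanged for up to three objectives, and each further objective makes them worse. The result concerns the exponents of $T$ and $\Dm$; we did not optimize the polynomial factors in $N$ and $1/\eta$.

Two questions remain for multi-user communication. We do not know whether its planning exponent can be reduced from $D$ to $D-1$. We also do not know whether it admits complete plans, which would give uniform selection over an exponentially large front.

\begin{thebibliography}{99}

\bibitem[Abboud et al.(2022)]{abboud}
A.~Abboud, K.~Bringmann, D.~Hermelin and D.~Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. \emph{ACM Transactions on Algorithms}, 18(1), 2022.

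\bibitem[Auer et al.(2002)]{auer02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem[Auer et al.(2016)]{auer16}
P.~Auer, C.-K.~Chiang, R.~Ortner and M.~Drugan. Pareto front identification from stochastic bandit feedback. In \emph{AISTATS}, 2016.

\bibitem[Berkowitz(1984)]{berkowitz}
S.~J.~Berkowitz. On computing the determinant in small parallel time using a small number of processors. \emph{Information Processing Letters}, 18(3), 1984.

\bibitem[B\"okler et al.(2016)]{bokler}
F.~B\"okler, M.~Ehrgott, C.~Morris and P.~Mutzel. Output-sensitive complexity of multiobjective combinatorial optimization. arXiv:1610.07204, 2016.

\bibitem[Doron-Arad et al.(2024a)]{dkm}
I.~Doron-Arad, A.~Kulik and P.~Manurangsi. Fine grained lower bounds for multidimensional knapsack. arXiv:2407.10146, 2024.

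\bibitem[Doron-Arad et al.(2024b)]{dks}
I.~Doron-Arad, A.~Kulik and H.~Shachnai. Lower bounds for matroid optimization problems with a linear constraint. In \emph{ICALP}, 2024.

\bibitem[Drugan and Now\'e(2013)]{drugan}
M.~M.~Drugan and A.~Now\'e. Designing multi-objective multi-armed bandits algorithms: A study. In \emph{IJCNN}, 2013.

\bibitem[Even-Dar et al.(2006)]{evendar}
E.~Even-Dar, S.~Mannor and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{Journal of Machine Learning Research}, 7, 2006.

\bibitem[Gai et al.(2012)]{gai}
Y.~Gai, B.~Krishnamachari and R.~Jain. Combinatorial network optimization with unknown variables: Multi-armed bandits with linear rewards and individual observations. \emph{IEEE/ACM Transactions on Networking}, 20(5), 2012.

\bibitem[Gopalan et al.(2011)]{gopalan}
P.~Gopalan, A.~Klivans, R.~Meka, D.~\v{S}tefankovi\v{c}, S.~Vempala and E.~Vigoda. An FPTAS for \#Knapsack and related counting problems. In \emph{FOCS}, 2011.

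\bibitem[Guan and Xu(2026)]{guan}
C.~Guan and M.~Xu. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096, 2026.

\bibitem[Kveton et al.(2015)]{kveton}
B.~Kveton, Z.~Wen, A.~Ashkan and C.~Szepesv\'ari. Tight regret bounds for stochastic combinatorial semi-bandits. In \emph{AISTATS}, 2015.

\bibitem[Lai and Robbins(1985)]{lai}
T.~L.~Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1), 1985.

\bibitem[Lu et al.(2019)]{lu}
S.~Lu, G.~Wang, Y.~Hu and L.~Zhang. Multi-objective generalized linear bandits. arXiv:1905.12879, 2019.

\bibitem[Mihal\'ak et al.(2016)]{mihalak}
M.~Mihal\'ak, R.~\v{S}r\'amek and P.~Widmayer. Approximately counting approximately-shortest paths in directed acyclic graphs. \emph{Theory of Computing Systems}, 58(1), 2016.

\bibitem[Mulmuley et al.(1987)]{mvv}
K.~Mulmuley, U.~V.~Vazirani and V.~V.~Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1), 1987.

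\bibitem[Nikoleit et al.(2026)]{nikoleit}
H.~Nikoleit, A.~Anand, A.~M.~Naredla and H.~R\"oglin. The art of being difficult: Combining human and AI strengths to find adversarial instances for heuristics. arXiv:2601.16849, 2026.

\bibitem[\"Oner et al.(2018)]{oner}
D.~\"Oner, A.~Karakurt, A.~Ery{\i}lmaz and C.~Tekin. Combinatorial multi-objective multi-armed bandit problem. arXiv:1803.04039, 2018.

\bibitem[Papadimitriou and Yannakakis(2000)]{py}
C.~H.~Papadimitriou and M.~Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{FOCS}, 2000.

\bibitem[R\"oglin(2020)]{roglin}
H.~R\"oglin. Smoothed analysis of Pareto curves in multiobjective optimization. arXiv:2010.11064, 2020.

\bibitem[Warburton(1987)]{warburton}
A.~Warburton. Approximation of Pareto optima in multiple-objective, shortest-path problems. \emph{Operations Research}, 35(1), 1987.

\bibitem[Xu(2026)]{xu}
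M.~Xu. Balanced sampling in stochastic multi-objective bandits. arXiv:2610.35551, 2026.

\bibitem[Xu and Klabjan(2023)]{xuklabjan}
M.~Xu and D.~Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. In \emph{ICML}, 2023.

\end{thebibliography}
\end{document}
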